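# INFINITE LAVRENTIEV GAPS IN THE AVERAGED TIME-OPTIMAL CONTROL PROBLEM WITH NON-LIPSCHITZ DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the averaged time-optimal problem of Cavagnari, Marigonda and Piccoli, a probability measure is steered to a target by a Borel velocity field with values in a continuous multifunction $F$, and the optimal cost is the average of the classical minimum time function $T$. We study when "Borel" can be improved to "continuous in space, locally uniformly in time". Suppose that $F$ has compact convex values and linear growth, that the target is strongly invariant and satisfies Petrov's condition, and that $T$ is finite. Let $\omega$ and $\sigma$ be concave local moduli of continuity of $F$ and $T$. If $\liminf_{r\to0}\sigma(r)/\int_0^r d\rho/\omega(\rho)=0$, the restriction does not change the cost of any compactly supported measure. For every other pair of moduli and every dimension $d\ge3$, we construct a system in which the restricted fields can steer any finite set of agents optimally, but under each of them almost every agent of a half-space never arrives. For Hölder exponents $\alpha,\beta$ and $d\geq 3$, a gap is therefore possible exactly when $\alpha+\beta\le1$. When $\alpha+\beta<1$, a second example defeats all fields that are merely continuous in space for almost every time.

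*Mathematics Subject Classification.* 34A60, 49J15, 49J45, 93B52.

*Keywords and phrases.* Time-optimal control, continuity equation, Lavrentiev phenomenon, Osgood condition, multi-agent systems.

## 1. INTRODUCTION

A planner who guides a large population usually cannot address its members one by one. The instructions take the form of a velocity field, and the distribution of the agents evolves according to

$$\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0,\qquad v_t(x)\in F(x)\quad\text{for a.e. }t\text{ and }\mu_t\text{-a.e. }x,\tag{1.1}$$

where $F(x)\subseteq\mathbb R^d$ is the set of available velocities. The regularity required of $v$ is a modelling choice. A Borel field may give unrelated orders to agents who are arbitrarily close, whereas a continuous one may not.

Both choices appear in the literature. Fields that are Lipschitz in space are used in [6, 14], and [7] gives coercivity conditions under which optimal fields have this regularity. For Lipschitz dynamics, [9] proves the equivalence of several formulations with measurable controls. In classical control theory, continuous stabilizing feedbacks may fail to exist for topological reasons [8], and discontinuous ones are used instead [2, 11]. Averaged criteria are more tolerant, since a small set of initial states may be served badly. The closest positive result we know is [15], which constructs smooth feedbacks that are nearly optimal in $L^p$. It treats Lipschitz control-affine systems with quadratic control cost, under a Lyapunov condition, when the value function is Hölder continuous with exponent larger than $1/2$. For exit time problems with non-Lipschitz dynamics and a single agent we refer to [17].

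Our starting point is the paper [10] of Cavagnari, Marigonda and Piccoli. There, the agent starting at $x$ receives a supply of time $f_0(x)$, called the clock, which has to last until a target $S$ is reached. The cost is $\int f_0\,d\mu_0$. Their central result is that the optimal clock is the minimum time function $T$ of the inclusion

$$\dot\gamma(t)\in F(\gamma(t)).\tag{1.2}$$

It requires only continuity of $F$, and the optimal field is only Borel. We ask whether the cost $\int T\,d\mu_0$ can at least be approached by fields that are continuous in space. A failure is a gap of the kind discovered by Lavrentiev [16].

Assume that $F$ has compact convex values and linear growth, that $S$ is strongly invariant and satisfies Petrov's condition, and that $T$ is finite. Let $\omega,\sigma$ be concave local moduli of continuity of $F$ and $T$. The answer is governed by the condition

$$\liminf_{r\to0^+}\frac{\sigma(r)}{\Omega(r)}=0,\qquad\text{where}\quad\Omega(r):=\int_0^r\frac{d\rho}{\omega(\rho)}\in\,]0,+\infty].\tag{1.3}$$

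Under (1.3), fields that are continuous in space, locally uniformly in time, approach the optimal cost of every compactly supported measure (Theorem 3.4). Our main result is the converse (Theorem 3.5). Whenever (1.3) fails and $d\ge3$, there is a system with these moduli for which every such field leaves almost all the agents of a half-space outside the target forever. No regularity in time is imposed on the field, and when its integral curves are not unique the planner may choose the best ones.

The obstruction is collective: in the same system, any finite set of agents can be steered optimally by such a field. To reach the target, an agent has to cross infinitely many thin layers. In each layer its control must match an error-correcting code, read from a position that the agent cannot influence. A continuous field transmits essentially one signal to all nearby agents, and the codes are chosen so that one signal serves very few of them.

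A second example, based on two Cantor sets, removes the uniformity in time at the price of a summability condition on the moduli (Theorem 3.6). It shows that for $d\ge 3$, if $T$ is only known to be finite and continuous, then Osgood's condition $\Omega\equiv+\infty$ is exactly what excludes a gap, for either class of fields.

Section 2 fixes the notation and the assumptions. Section 3 states the results and proves the absence of a gap under (1.3). Section 4 contains the two examples, and Appendix A collects four technical lemmas.

## 2. Preliminaries and notation

We write $\mathscr P(X)$ for the Borel probability measures on $X$ with the narrow topology. For a set $E$, we denote by $|E|$ its Lebesgue measure, by $\chi_E$ its characteristic function and by $d_E$ the distance from it. The open ball of radius $R$ centred at the origin is $B_R$. For a Lipschitz function $W$ we set
$$D^+W(x;w):=\limsup_{t\to0^+}\frac{W(x+tw)-W(x)}t .$$

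**Definition 2.1** (Moduli). A *modulus* is a continuous, concave, strictly increasing function $\omega:[0,+\infty[\to[0,+\infty[$ with $\omega(0)=0$ and $\omega(1)=1$. A map is *of class $C^\omega$* if on each bounded set its increments are at most $C\omega(|x-x'|)$, with $C$ depending on the set. For multifunctions, increments are measured in the Hausdorff distance.

A modulus is subadditive and satisfies $\omega(\lambda r)\ge\lambda\omega(r)$ for $\lambda\in[0,1]$. With $\Omega$ as in (1.3), we have $\Omega(r)\ge r/\omega(r)$. If $\Omega\equiv+\infty$, the quotient in (1.3) is zero.

**Remark 2.2.** Suppose that the functions $a_i$ satisfy $|a_i|\le C\omega(\ell_i)$ and $\operatorname{Lip}(a_i)\le C\omega(\ell_i)/\ell_i$, and that at most one of them is nonzero at each point. Then $\sum_ia_i$ is of class $C^\omega$. Indeed, an increment over a distance $\rho$ involves at most two terms, each bounded by $2C\omega(\ell_i)\min\{1,\rho/\ell_i\}\le2C\omega(\rho)$.

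An *admissible trajectory* is a locally absolutely continuous solution of (1.2). The number $T(x)$ is the infimum of the times in which admissible trajectories starting from $x$ reach $S$.

**Definition 2.3** (Standing assumptions). Given moduli $\omega,\sigma$, the class $\mathfrak S_d(\omega,\sigma)$ consists of the pairs $(F,S)$ with the following properties.

- $(H_1)$ $F:\mathbb R^d\rightrightarrows\mathbb R^d$ has nonempty compact convex values and linear growth, and is of class $C^\omega$.
- $(H_2)$ $S\subsetneq\mathbb R^d$ is closed, nonempty and strongly invariant, meaning that no admissible trajectory leaves it. It satisfies Petrov's condition: for each $R$ there is $\epsilon_R>0$ such that
$$\min_{w\in F(x)}\langle\nabla d_S(x),w\rangle\le-\epsilon_R\quad\text{for a.e. }x\in B_R\text{ with }0<d_S(x)\le\epsilon_R .$$
- $(H_3)$ $T$ is finite on $\mathbb R^d$ and of class $C^\sigma$.

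Assumption $(H_1)$ quantifies $(F_0)$–$(F_1)$ of [10], and Petrov's condition is (3.3) of that paper.

We use some standard consequences of $(H_1)$. Time-optimal trajectories exist. The projection $\pi_x(w)$ of $w$ onto $F(x)$ is continuous in $(x,w)$. A continuous selection of $F$ has global integral curves from every point. These can be chosen as a Borel function of the initial point, by the measurable selection theorem [3, Thm. 8.1.3].

We also use the Scorza-Dragoni theorem [13, Ch. VIII]. If $I$ is a compact interval and $v$ is a Borel map on $I\times\mathbb R^d$, continuous in $x$ for a.e. $t$, then for each $\varepsilon>0$ there is a compact set $E\subseteq I$ with $|I\setminus E|\le\varepsilon$ such that $v|_{E\times\mathbb R^d}$ is continuous.

## 3. The averaged problem with continuous velocity fields

**Definition 3.1** (Classes of fields). A *field* is a Borel map $v:[0,+\infty[\times\mathbb R^d\to\mathbb R^d$.

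1. We write $v\in\mathscr V_c$ if $v_t$ is continuous for a.e. $t$.
2. We write $v\in\mathscr V_e$ if, for every $R$, the family $\{v_t\}_{t\in[0,R]}$ is uniformly equicontinuous on $\overline{B_R}$.

A *$v$-trajectory* is an admissible trajectory, starting at time $0$, with $\dot\gamma(t)=v_t(\gamma(t))$ a.e. We denote by $T_v(x)\in[0,+\infty]$ the infimum of the times in which $v$-trajectories from $x$ reach $S$.

The class $\mathscr V_e\subseteq\mathscr V_c$ contains all jointly continuous fields. It also contains all fields that are locally Hölder in space uniformly in time, however fast they oscillate in $t$.

**Definition 3.2** (Value functions). A *plan* for $\mu\in\mathscr P(\mathbb R^d)$ driven by $v$ is a probability measure $\boldsymbol\eta$ on $C^0([0,+\infty[;\mathbb R^d)$, concentrated on $v$-trajectories, under which $\gamma(0)$ has law $\mu$. A *clock* for $\boldsymbol\eta$ is a Borel map $f_0:\mathbb R^d\to[0,+\infty]$ such that $\boldsymbol\eta$-a.e. $\gamma$ lies in $S$ at all times $t\ge f_0(\gamma(0))$. We denote by $\tau(\mu)$, $\tau^c(\mu)$ and $\tau^e(\mu)$ the infimum of $\int f_0\,d\mu$ over the plans and clocks with $v$ arbitrary, $v\in\mathscr V_c$ and $v\in\mathscr V_e$, respectively.

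For arbitrary $v$ this rephrases [10, Defs. 3.4 and 3.7], with one measure in place of a compatible sequence of measures on finite horizons. Clearly

$$\int T\,d\mu\le\tau(\mu)\le\tau^c(\mu)\le\tau^e(\mu).\tag{3.1}$$

By [10, Cor. 3.8], the first inequality is an equality if $\mu$ is supported outside $S$, has a finite moment of some order $p>1$, and $T\in L^1_\mu$.

**Definition 3.3** (Obstructed systems). Let $\mathscr V$ be $\mathscr V_e$ or $\mathscr V_c$. A pair $(F,S)$ is *obstructed for $\mathscr V$* if $F$ is bounded, $S$ is a half-space, and:

- (a) for every finite set $X\subseteq\mathbb R^d$ there is $v\in\mathscr V_e$ with $T_v=T$ on $X$;
- (b) there is an open half-space $H$, disjoint from $S$, such that for every $v\in\mathscr V$ we have $T_v=+\infty$ Lebesgue-a.e. in $H$.

**Theorem 3.4** (Absence of gap). *Let $d\ge1$, let the moduli $\omega,\sigma$ satisfy (1.3), and let $(F,S)\in\mathfrak S_d(\omega,\sigma)$. Then $\tau^e(\mu)=\int T\,d\mu$ for every compactly supported $\mu\in\mathscr P(\mathbb R^d)$.*

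**Theorem 3.5** (Infinite gap). *Let $d\ge3$, and let $\omega,\sigma$ be moduli for which (1.3) fails. Then $\mathfrak S_d(\omega,\sigma)$ contains a pair that is obstructed for $\mathscr V_e$.*

**Theorem 3.6** (Infinite gap without uniformity in time). *Let $d\ge3$, and let $\omega,\sigma$ be moduli such that*

$$\sum_{j\ge0}2^j\,\Omega\big(\sigma^{-1}(2^{-j})\big)<+\infty.\tag{3.2}$$

*Then $\mathfrak S_d(\omega,\sigma)$ contains a pair that is obstructed for $\mathscr V_c$.*

**Remark 3.7.** In Theorem 3.5, let $\mu$ be the uniform distribution on a closed ball in $H$. Then $\tau(\mu)<+\infty=\tau^e(\mu)$. By the superposition principle [1, Thm. 8.2.1], every narrowly continuous probability solution of (1.1) with $\mu_0=\mu$ and $v\in\mathscr V_e$ is a superposition of $v$-trajectories, so it has $\mu_t(S)=0$ for all $t$.

On the other hand, let $\mu^N\to\mu$ be finitely supported measures on the same ball. By (a), $\tau^e(\mu^N)=\int T\,d\mu^N\to\tau(\mu)$. Thus the restricted problem is not the limit of its own $N$-agent versions, and the lower semicontinuity in [10, Cor. 3.11] is lost. In Theorem 3.6 the same statements hold for $\tau^c$ and $\mathscr V_c$.

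We say that $\tau^e$ (or $\tau^c$) *has no gap* on a family of pairs if it equals $\int T\,d\mu$ for each of these pairs and each compactly supported $\mu$.

**Corollary 3.8** (Hölder data). *Let $d\ge3$ and $\alpha,\beta\in\,]0,1]$. Then $\tau^e$ has no gap on $\mathfrak S_d(r^\alpha,r^\beta)$ if and only if $\alpha+\beta>1$. If $\alpha+\beta<1$, this class contains a pair for which also $\tau^c$ has an infinite gap.*

*Proof.* We have $\Omega\equiv+\infty$ if $\alpha=1$, and $\Omega(r)=r^{1-\alpha}/(1-\alpha)$ otherwise. Hence (1.3) means $\alpha+\beta>1$, and (3.2) means $\alpha+\beta<1$. ∎

**Corollary 3.9** (Osgood criterion). *Let $d\ge3$ and let $\omega$ be a modulus. Consider all pairs satisfying $(H_1)$ and $(H_2)$ for which $T$ is finite and continuous. On this family, each of $\tau^e$ and $\tau^c$ has no gap if and only if $\Omega\equiv+\infty$.*

*Proof.* A continuous function is of class $C^\sigma$ for some $\sigma$: take $\sum_{n\ge1}2^{-n}\sigma_n$, where the modulus $\sigma_n$ works on $B_n$. So Theorem 3.4 and (3.1) apply if $\Omega\equiv+\infty$. Otherwise $\sigma:=(\Omega/\Omega(1))^{1/2}$ is a modulus satisfying (3.2), and Theorem 3.6 applies. ∎

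**Remark 3.10.** We do not decide whether $\tau^c$ can have a gap when (1.3) and (3.2) both fail, as happens for $\alpha+\beta=1$. This range is logarithmically thin: if $\Omega$ is finite, any modulus comparable to $\Omega|\log\Omega|^2$ near $0$ satisfies (3.2). We make no claim about the necessity of (1.3) for $d\le2$.

### 3.1. Proof of Theorem 3.4

Let $Q$ be the closure of $S^c:=\mathbb R^d\setminus S$. We first replace $T$ by a Lipschitz function. Inf-convolution is a classical tool for this purpose [11, 15], and here its kernel is adapted to $\omega$.

**Lemma 3.11.** *Under the assumptions of Theorem 3.4, let $R>0$ and $0<\delta<1$. There is a Lipschitz function $W$ on $B_{R+1}$ such that $T\le W\le T+\delta$ and*

$$\min_{w\in F(x)}D^+W(x;w)+\chi_Q(x)\le\delta\qquad\text{for all }x\in\overline{B_R}.\tag{3.3}$$

*Proof.* Let $\kappa$ be given by Lemma A.1 for the radius $R+2$, and set $\tilde T:=T-d_{S^c}/\kappa$. Choose $M>0$ so that on $B_{R+2}$ the increments of $\tilde T$ and $F$ are bounded by $M\sigma$ and $M\omega$.

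Let $y\in B_{R+2}$ satisfy $\tilde T(y)\ge-1$, and let $p$ be a Fréchet subgradient of $\tilde T$ at $y$. Then

$$\min_{w\in F(y)}\langle p,w\rangle\le-1.\tag{3.4}$$

For $y\in S$ this follows from Lemma A.1. For $y\notin S$, take an optimal trajectory $\gamma$ from $y$. Then $T(\gamma(t))=T(y)-t$ for small $t$, so any cluster point $w\in F(y)$ of $(\gamma(t)-y)/t$ as $t\to0^+$ satisfies $\langle p,w\rangle\le-1$.

By (1.3) there is $r\in\,]0,1[$ such that $m:=M\sigma(r)$ satisfies $3m\le\delta$ and $m<\delta\,\Omega(r)/M$. Hence there is a continuous function $\psi$, compactly supported in $]0,r[$, with $0\le\psi\le\delta/(M\omega)$ and $\int\psi>m$. Put $\Psi(\xi):=\int_0^{|\xi|}\psi$, which is a $C^1$ function on $\mathbb R^d$. For $x\in B_{R+1}$ define

$$U(x):=\min_{|y-x|\le r}\{\tilde T(y)+\Psi(x-y)\},\qquad W:=\max\{U+2m,0\}.$$

Then $\tilde T-m\le U\le\tilde T$. Therefore $T\le W\le T+2m$, and $W>0$ on $Q$.

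A minimizer $y$ has $\Psi(x-y)\le m$, so $|x-y|\le r':=\max\operatorname{supp}\psi<r$. It follows that $p:=\nabla\Psi(x-y)$ is a subgradient of $\tilde T$ at $y$, and that
$$U(x')-U(x)\le\Psi(x'-y)-\Psi(x-y)\quad\text{for }|x'-x|\le r-r'.$$
Thus $U$ is Lipschitz and $D^+U(x;w)\le\langle p,w\rangle$ for all $w$.

If $U(x)+2m<0$, then $x\notin Q$ and $W$ vanishes near $x$, so (3.3) holds. Otherwise $\tilde T(y)\ge-3m\ge-1$, and (3.4) gives $w\in F(x)$ with
$$D^+U(x;w)\le-1+\psi(|x-y|)\,M\omega(|x-y|)\le-1+\delta .$$
This proves (3.3) when $W(x)>0$. When $W(x)=0$ it gives $D^+W(x;w)=0$, which suffices because $x\notin Q$. ∎

*Proof of Theorem 3.4.* Fix $\delta\in\,]0,1[$. Choose $R$ so that the admissible trajectories from $\operatorname{supp}\mu$ stay in $K:=\overline{B_R}$ up to time $2$, and let $W$ be as in Lemma 3.11. Let $h_0\le1$ be so small that admissible trajectories from $K$ stay in $B_{R+1}$ up to time $h_0$. For a continuous selection $g$ of $F$, for $0<h\le h_0$ and $x\in K$, set

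$$\Phi_{g,h}(x):=\sup\Big\{\frac1h\Big[W(\gamma(h))-W(x)+\int_0^h\chi_Q(\gamma(t))\,dt\Big]:\ \dot\gamma=g(\gamma),\ \gamma(0)=x\Big\}.$$

These functions are uniformly bounded. They are upper semicontinuous, by the Arzelà–Ascoli theorem and the closedness of $Q$. Moreover,
$$\limsup_{h\to0^+}\Phi_{g,h}(x)\le D^+W(x;g(x))+\chi_Q(x).$$

**Claim.** *There is a finite list of pairs $(g,h)$ such that every $\nu\in\mathscr P(K)$ satisfies $\int\Phi_{g,h}\,d\nu<3\delta$ for one of them.*

Fix $\nu$. By (3.3) and the continuity of $D^+W(x;\cdot)$, there is a Borel map $w:K\to\mathbb Q^d$ with $D^+W(x;\pi_x(w(x)))+\chi_Q(x)<2\delta$. By the theorems of Lusin and Tietze, $w$ agrees with a continuous map $\tilde w$ on $\mathbb R^d$ outside a set of arbitrarily small $\nu$-measure. So we can arrange that the continuous selection $g(x):=\pi_x(\tilde w(x))$ satisfies
$$\int\big[D^+W(x;g(x))+\chi_Q(x)\big]\,d\nu<3\delta.$$
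Fatou's lemma gives $h$ with $\int\Phi_{g,h}\,d\nu<3\delta$. By upper semicontinuity, this inequality holds in a neighbourhood of $\nu$. Since $\mathscr P(K)$ is compact, the Claim follows.

Starting from $\mu_0=\mu$, pick a pair of the list suited to the current measure. Move the mass for time $h$ along a Borel selection of integral curves of $g$, and repeat. After finitely many steps we reach a time $t_1\in[1,2]$. Summing the inequalities of the Claim and using $T\le W\le T+\delta$, we obtain

$$\int_0^{t_1}\mu_t(Q)\,dt+\int T\,d\mu_{t_1}\le\int T\,d\mu+7\delta .$$

The measure $\mu_{t_1}$ has compact support. We can therefore restart the whole argument from it with $\delta/2$, then with $\delta/4$, and so on. The resulting field uses finitely many continuous selections on each bounded time interval, so it belongs to $\mathscr V_e$. We also obtain a Borel family of its trajectories $\gamma_x$, with $\gamma_x(0)=x$. By strong invariance, $f_0(x):=\int_0^\infty\chi_{S^c}(\gamma_x(t))\,dt$ is a clock for the corresponding plan, and $\int f_0\,d\mu\le\int T\,d\mu+14\delta$. Letting $\delta\to0$ and using (3.1) concludes the proof. ∎

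## 4. Construction of obstructed systems

Write $x=(s,y,z)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, and fix a unit vector $e\in\mathbb R^{d-2}$. In both examples
$$F(x)=\{f(x,u):|u|\le1\},$$
where $f$ is affine in $u$ and has the form $f(x,u)=(1,ue,\ast)$. The first coordinate of an admissible trajectory is thus $s_0+t$, and we call $s_0$ its *phase*. The control $u(t)$ of a $v$-trajectory is the component of $v_t(\gamma(t))$ along $(0,e,0)$.

### 4.1. Coded layers: proof of Theorem 3.5

Since (1.3) fails, $\Omega$ is finite and $\Omega\le C\sigma$ on $[0,1]$. Take the sequences $\ell_k\le r_k$ of Lemma A.2 and set

$$h_k:=\frac{r_k}{4\omega(r_k)},\qquad n_k:=\lfloor h_k/\ell_k\rfloor-1,\qquad N_k:=\lceil\ell_k^{-2}\rceil .$$

Then $h_k\le\Omega(r_k)\to0$, $\ell_k/h_k\to0$ and $n_k/\log N_k\to+\infty$. Passing to a subsequence, we may assume

$$r_1\le\tfrac15,\qquad r_{k+1}\le\tfrac15r_k,\qquad h_k\le2n_k\ell_k,\qquad2N_k+1\le\exp(n_k/16).$$

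Let $\xi^k\in\{-1,1\}^{\mathbb Z}$ be given by Lemma A.3 for $n_k$ and $N_k$, and define

$$\psi_k(s):=\xi^k_{\lfloor s/\ell_k\rfloor}\,\min\{1,\,8\,d_{\mathbb Z}(s/\ell_k)\}.$$

This function is $8/\ell_k$-Lipschitz. It equals $\xi_i^k$ on the central three quarters of the cell $[i\ell_k,(i+1)\ell_k]$.

Let $\phi:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[2,4]$ and to $0$ outside $]1,5[$. Set

$$a(s,z):=2^{10}\sum_k\omega(r_k)\,\phi(z/r_k)\,\psi_k(s),\qquad b(z):=\omega(\min\{|z|,1\}),$$

$$f(x,u):=\big(1,\ ue,\ -b(z)+|a(s,z)|-u\,a(s,z)\big),$$

and take $S:=\{z\le-1\}$ and $H:=\{z>0\}$.

**Claim 1.** *The pair $(F,S)$ belongs to $\mathfrak S_d(\omega,\sigma)$ and has property (a).*

*Proof of Claim 1.* The layers $\{r_k<z<5r_k\}$ are disjoint, and $\omega(r_k)\le4\omega(\ell_k)$. By Remark 2.2, $a$ is of class $C^\omega$. Hence $F$ is bounded and satisfies $(H_1)$. For $z\le0$ we have $\dot z=-b(z)$, which gives $(H_2)$.

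Let $\Theta(z):=\int_{-1}^zd\zeta/b(\zeta)$, an increasing homeomorphism of $\mathbb R$. Every admissible trajectory has $\dot z\ge-b(z)$, so $\Theta(z(t))+t$ is nondecreasing on each interval where $z\ne0$. Splitting an arbitrary compact interval at the first and last zeros of $z$ shows that it is nondecreasing throughout. It is constant along $z(t)=\Theta^{-1}(\Theta(z(0))-t)$, which is realized by the control $u=\operatorname{sign}a$. Therefore
$$T(x)=\max\{\Theta(z),0\}.$$
The increments of $T$ over distances $\rho\le1$ are at most $2\Omega(\rho)$, so $(H_3)$ holds.

Given a finite set $X$, let $(s_i,z_i)$ be the distinct pairs of first and last coordinates of its points, and let $u_i(t)$ be the optimal controls just described. Choose continuous functions $\varphi_i:\mathbb R^2\to[0,1]$ with disjoint supports and $\varphi_i(s_i,\Theta(z_i))=1$. The field
$$v_t(x):=f\Big(x,\sum_i\varphi_i\big(s-t,\Theta(z)+t\big)\,u_i(t)\Big)$$
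belongs to $\mathscr V_e$, and those optimal trajectories are $v$-trajectories. ◊

**Claim 2.** *Fix $R\ge1$. For all large $k$ the following holds. If $s,s'\in[-R,R]$, $|s-s'|\ge\ell_k$, and $I\subseteq[0,R]$ is a closed interval of length $h_k$, then*
$$\big|\{t\in I:\psi_k(s+t)\,\psi_k(s'+t)=-1\}\big|\ge h_k/32 .$$

*Proof of Claim 2.* We drop the index $k$. The interval $s+I$ contains $n$ consecutive cells, numbered $i,\dots,i+n-1$. Let $m\ne0$ be an integer nearest to $(s'-s)/\ell$. For large $k$, both $|i|$ and $|i+m|$ are at most $4R/\ell+1\le N$. Hence $\xi_{i+j}\ne\xi_{i+m+j}$ for at least $n/4$ indices $0\le j<n$.

Fix such a $j$. The times when $s+t$ is in the central part of cell $i+j$ form an interval of length $3\ell/4$. So do the times when $s'+t$ is in the central part of cell $i+m+j$. These two intervals differ by a shift of at most $\ell/2$, so they overlap in length at least $\ell/4$. The total is at least $n\ell/16\ge h/32$. ◊

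**Claim 3.** *Property (b) holds for $\mathscr V_e$.*

*Proof of Claim 3.* Fix $v\in\mathscr V_e$ and an integer $R\ge1$. Let $E_R$ be the set of first coordinates of the points $x\in B_R$ with $z\ge1/R$ and $T_v(x)<R$. It suffices to prove that $|E_R|=0$. For each $s\in E_R$, choose a $v$-trajectory $\gamma_s$ of phase $s$ that starts from such a point and reaches $S$ before time $R$. Let $u_s$ be its control.

Let $M$ bound the velocities in $F$. The chosen curves stay in $B_{R+MR}$. By equicontinuity, there is $\varrho>0$ such that $|v_t(x)-v_t(x')|\le1$ whenever $t\le R$ and $x,x'$ are points of this ball with $|x-x'|\le3\varrho$. Partition the ball into $P$ pieces of diameter at most $\varrho$. Note that $P$ does not depend on $k$.

Take $k$ so large that Claim 2 applies, $Mh_k\le\varrho$ and $4r_k<1/R$, and drop the index. Along $\gamma_s$, let $t_2$ be the first time when $z=2r$, and let $t_1$ be the last earlier time when $z=4r$. On $[t_1,t_2]$ we have $z\in[2r,4r]$, so

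$$\dot z\ge-4\omega(r)+2^{10}\omega(r)\,\mathcal E_s(t),\qquad\mathcal E_s(t):=|\psi(s+t)|-u_s(t)\psi(s+t)\ge0 .$$

In particular $t_2-t_1\ge2r/(4\omega(r))=2h$. Since $z(t_2)\le z(t_2-2h)$, integration shows that the integral of $\mathcal E_s$ over $[t_2-2h,t_2]$ is at most $h/128$. This interval contains one of the form $I_j=[jh,(j+1)h]\subseteq[0,R]$ with $j$ an integer, and so

$$\int_{I_j}\mathcal E_s\,dt\le\frac h{128}.\tag{4.1}$$

Label $s$ by this $j$ and by the piece containing $\gamma_s(jh)$. There are at most $PR/h$ labels.

Suppose that $s,s'$ have the same label. Then $|\gamma_s-\gamma_{s'}|\le3\varrho$ on $I_j$, so $|u_s-u_{s'}|\le1$ a.e. on $I_j$. At almost every $t\in I_j$ with $\psi(s+t)\psi(s'+t)=-1$, we get
$$\mathcal E_s(t)+\mathcal E_{s'}(t)=2-\psi(s+t)\big(u_s(t)-u_{s'}(t)\big)\ge1 .$$
By (4.1), these times have measure at most $h/64$. Claim 2 then forces $|s-s'|<\ell$.

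Thus $E_R$ is covered by at most $PR/h_k$ sets of diameter at most $\ell_k$. Since $\ell_k/h_k\to0$, it is negligible. This proves Claim 3 and Theorem 3.5. ∎

**Remark 4.1.** Continuity entered Claim 3 only through the choice of $\varrho$. The conclusion therefore also holds for discontinuous fields whose oscillation on small balls is at most $1$, locally uniformly in $(t,x)$.

### 4.2. Two Cantor sets: proof of Theorem 3.6

A field in $\mathscr V_c$ can resolve arbitrarily fine scales on a small set of times, so the previous argument does not apply. We now make control errors costly at most times. They are amplified by a drift that vanishes on a Cantor set, a source of non-uniqueness that goes back at least to Beck [4].

*The drift.* Put $\delta_j:=\sigma^{-1}(2^{-j})$, so that $\delta_0=1$ and $\delta_{j+1}\le\delta_j/2$. The intervals of generation $0$ are $[m,m+1]$, $m\in\mathbb Z$. Each interval of generation $j$ produces two of generation $j+1$, namely its closed end subintervals of length $\delta_{j+1}$. Let $\mathcal C$ be the resulting $1$-periodic Cantor set.

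Let $c$ be its staircase function. It is continuous and nondecreasing, has $c(0)=0$, grows by $2^{-j}$ on each interval of generation $j$, and is constant on each gap of $\mathcal C$. An interval of length $\rho\in\,]\delta_{j+1},\delta_j]$ meets the interiors of at most two intervals of generation $j$. Hence

$$|c(\zeta)-\zeta|\le1,\qquad c(\zeta+\rho)-c(\zeta)\le4\sigma(\rho)\quad\text{for }0\le\rho\le1.\tag{4.2}$$

The integral of $1/\omega(d_{\mathcal C})$ over $[0,1]\setminus\mathcal C$ is at most $\sum_j2^{j+1}\Omega(\delta_j)$, which is finite by (3.2). We can thus fix $\Lambda>0$ so that $b:=\Lambda\,\omega(d_{\mathcal C})$ satisfies

$$\int_{[0,1]\setminus\mathcal C}\frac{d\zeta}{b(\zeta)}<\frac18.\tag{4.3}$$

*The tests.* By (3.2), there are numbers $\ell_n>0$, $n\ge0$, with $\sum_n2^n\ell_n\le1/2$ and $\ell_n=\Omega(\delta_{n-4})$ for large $n$. Since $\Omega(\delta)\ge\delta/\omega(\delta)\ge\delta$ for $\delta\le1$, we have

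$$\ell_n\,\omega(\ell_n)\ge\delta_{n-4}\qquad\text{for large }n.\tag{4.4}$$

The *slots* of order $0$ are the intervals $[m,m+1]$, $m\in\mathbb Z$. From the middle of each slot of order $n$ remove an open interval of length $\ell_n$, called its *test*. This leaves two slots of order $n+1$. There are $2^n$ slots of order $n$ per period, each of length at least $2^{-n-1}$. On a test $J$ of order $n$ put
$$a(s):=4\,\omega(\ell_n)\sin\frac{2\pi(s-\inf J)}{\ell_n},$$
and put $a=0$ outside the tests. By Remark 2.2, $a$ is of class $C^\omega$.

*The system.* Let $t_0,q,G$ be given by Lemma A.4. Their role is to join the staircase to a flat target. Let $\vartheta:\mathbb R\to[0,1]$ be Lipschitz, equal to $0$ on $]-\infty,1]$ and to $1$ on $[2,+\infty[$. Define

$$f(x,u):=\Big(1,\ ue,\ q(s,z)+\vartheta(z-s)\big[b(z)+|a(s)|-u\,a(s)\big]\Big),$$

$$S:=\{s\ge z+t_0+3\}=\{G\ge t_0+1\},\qquad H:=\{z-s>3\}.$$

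If $\vartheta(z-s)\ne0$, then $c(z)>s$ by (4.2), so $G<0$ and $q=0$.

**Claim 1.** *The pair $(F,S)$ belongs to $\mathfrak S_d(\omega,\sigma)$ and has property (a).*

*Proof of Claim 1.* The map $F$ is bounded and satisfies $(H_1)$. On $\{G>t_0\}$ we have $\dot s=1$ and $\dot z=0$, which gives $(H_2)$.

Along an admissible trajectory, $G-t$ is nonincreasing on every interval where $G\notin\{0,t_0\}$. Indeed, where $G<0$ we have $G=s-c(z)$ and $\dot z\ge0$. In the other two regions $\dot z=q$, and $G-t$ is constant by Lemma A.4(ii)–(iii) and local uniqueness. Adding the times needed to cross the three ranges of $G$, we find $T\ge\max\{t_0+1-G,0\}$.

Equality is attained with $u=\operatorname{sign}a(s)$. While $G<0$, solve $\dot z=\vartheta(z-s)b(z)$, keeping $z$ constant as soon as it belongs to $\mathcal C$. Then $c(z)$ is constant. Once $G\ge0$, follow a graph from Lemma A.4(iii). Hence $T=\max\{t_0+1-G,0\}$, and $(H_3)$ holds.

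Given a finite set with distinct first coordinates $s_i$, choose continuous functions $\varphi_i:\mathbb R\to[0,1]$ with disjoint supports and $\varphi_i(s_i)=1$. Points with the same first coordinate use the same optimal control. So for any finite set, with $s_i$ listing its distinct first coordinates, the field
$$v_t(x):=f\Big(x,\sum_i\varphi_i(s-t)\operatorname{sign}a(s_i+t)\Big)$$
proves (a). ◊

A trajectory that is in $H$ at time $m$ satisfies $z-s>2$ during $[m,m+1]$. On this interval it avoids $S$ and obeys

$$\dot z=b(z)+|a(s_0+t)|-u(t)\,a(s_0+t)\ \ge\ b(z)\ \ge\ 0.\tag{4.5}$$

**Claim 2.** *Let $v\in\mathscr V_c$ and let $m\ge0$ be an integer. For a.e. $s_0$, every $v$-trajectory on $[0,m+1]$ with phase $s_0$ and $\gamma(m)\in H$ satisfies $z(m+1)\ge z(m)+1$.*

*Proof of Claim 2.* Fix $\varepsilon>0$. Let $E\subseteq[m,m+1]$ be given by the Scorza-Dragoni theorem, and let $E':=[m,m+1]\setminus E$. Denote by $P_n$ the union of the tests of order $n$, and set
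$$g_n(s_0):=\frac{|(s_0+E')\cap P_n|}{2^n\ell_n}.$$
This function is $1$-periodic, and $\int_0^1g_n=|E'|\le\varepsilon$ by Fubini's theorem. By Fatou's lemma and Markov's inequality, $\liminf_ng_n(s_0)<1/64$ outside a set of measure at most $64\varepsilon$ per period. Since $\varepsilon$ is arbitrary, it suffices to prove the conclusion for the $s_0$ that satisfy this inequality.

Fix a trajectory as in the Claim. Its control $u$ is uniformly continuous on $E$. Choose $n\ge4$ so that (4.4) holds, $g_n(s_0)<1/64$, and $u$ oscillates by at most $1/16$ on subsets of $E$ of diameter at most $\ell_n$.

We identify slots and tests with time intervals through $s=s_0+t$. Then $[m,m+1]$ contains at least $2^n-1$ slots of order $n$. Call such a slot *failed* if its test $J$ satisfies $|J\cap E'|\le\ell_n/16$. Since $g_n(s_0)<1/64$, fewer than $2^{n-2}$ of these slots are not failed. So at least $2^{n-1}$ are failed.

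In a failed slot, choose $t_*\in J\cap E$ with $|u(t_*)|\le1$. Then $\int_J|u-u(t_*)|\,dt\le3\ell_n/16$. Since $a$ has mean zero on the test,

$$\int_J(|a|-ua)\,dt\ge4\,\omega(\ell_n)\,\ell_n\Big(\frac2\pi-\frac3{16}\Big)>\delta_{n-4}.$$

By (4.5), $z$ is nondecreasing and grows by more than $\delta_{n-4}$ in every failed slot. Consequently, each interval of generation $n-4$ is visited by $z$ during at most two failed slots. If there were three, $z$ would remain in that interval throughout the middle one.

Suppose that $z(m+1)<z(m)+1$. Then $z$ visits at most $2\cdot2^{n-4}$ intervals of generation $n-4$, so it meets $\mathcal C$ during at most $2^{n-2}$ failed slots. At least $2^{n-2}$ failed slots remain, and their total length is at least $1/8$. By (4.5) and (4.3),

$$\frac18\le\big|\{t\in[m,m+1]:z(t)\notin\mathcal C\}\big|\le\int_{[z(m),z(m+1)]\setminus\mathcal C}\frac{d\zeta}{b(\zeta)}<\frac18,$$

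which is a contradiction. ◊

The conclusion of Claim 2 implies $\gamma(m+1)\in H$. Discard the exceptional phases for all $m$. By induction, a $v$-trajectory that starts in $H$ with any other phase is in $H$ at every integer time of its domain, and it avoids $S$ during each following unit interval. It therefore never reaches $S$. This proves (b) for $\mathscr V_c$, and with it Theorem 3.6. ∎

## A. Technical results

**Lemma A.1** (Entering the target). *Assume $(H_1)$ and $(H_2)$, and let $R>0$. There is $\kappa>0$ such that every $y\in S\cap B_R$ with $d_{S^c}(y)\le\kappa$ admits $w\in F(y)$ with*
$$d_{S^c}(y+tw)\ge d_{S^c}(y)+\kappa t\quad\text{for all small }t>0.$$

*Proof.* Call a unit vector $n$ a *normal* at $x\in S$ if $x$ is the unique nearest point of $S$ to $x+\varepsilon n$ for all small $\varepsilon>0$. At a point outside $S$ where $d_S$ is differentiable, $\nabla d_S$ is a normal at the nearest point.

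Let $n$ be a normal at $x\in B_{R+2}$. Each $w\in F(x)$ is the initial velocity of a $C^1$ integral curve of the selection $x'\mapsto\pi_{x'}(w)$. This curve stays in $S$, so $\langle n,w\rangle\le0$. Moreover, $\nabla d_S(x')\to n$ as $x'\to x+\varepsilon n$ through points of differentiability. Applying Petrov's condition and letting $\varepsilon\to0$, we get $\min_{w\in F(x)}\langle n,w\rangle\le-\epsilon_{R+2}$.

Fix $\bar x\in\partial S\cap\overline{B_{R+1}}$ and a point $\bar w$ in the relative interior of $F(\bar x)$. Let $n$ be a limit of normals at points tending to $\bar x$. Then $\langle n,\cdot\rangle$ is nonpositive and not identically zero on $F(\bar x)$, so $\langle n,\bar w\rangle<0$. By compactness, there is $\theta>0$ such that $\langle n,\bar w\rangle\le-2\theta$ for all normals at points near $\bar x$.

Since $\nabla d_S=0$ a.e. on $S$, it follows that $d_S$ is nonincreasing, in a ball around $\bar x$, in every direction $w'$ with $|w'-\bar w|\le2\theta$. Now let $y\in S$ be close to $\bar x$, and pick $w\in F(y)$ with $|w-\bar w|\le\theta$. The closed ball of centre $y$ and radius $d_{S^c}(y)$ lies in $S$. For small $t$, so do its translates by all the vectors $tw'$. Hence $d_{S^c}(y+tw)\ge d_{S^c}(y)+\theta t$. A finite covering of $\partial S\cap\overline{B_{R+1}}$ yields $\kappa$. ∎

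**Lemma A.2** (Choice of scales). *For every modulus $\omega$ there are sequences $0<\ell_k\le r_k\to0$ such that*
$$\omega(r_k)\le4\,\omega(\ell_k),\qquad\frac{r_k}{\ell_k\,\omega(r_k)\log(1/\ell_k)}\to+\infty .$$

*Proof.* If $\omega(r)\log(1/r)\to0$ along some sequence $r_k\to0$, take $\ell_k=r_k$. Otherwise let $\rho_j:=\exp(-2^j)$, so that $\liminf_j2^j\omega(\rho_j)>0$. Then $\omega(\rho_{j+1})\ge\omega(\rho_j)/4$ for infinitely many $j$. Along these indices take $r=\rho_j$ and $\ell=\rho_{j+1}=r^2$. ∎

The sequences in the next lemma are known in coding theory as robust positioning sequences, see [5]. We include the standard probabilistic proof of their existence.

**Lemma A.3** (Codes). *Let $n,N$ be positive integers with $2N+1\le\exp(n/16)$. There is $\xi\in\{-1,1\}^{\mathbb Z}$ such that, for all distinct integers $i,i'\in[-N,N]$, we have $\xi_{i+j}\ne\xi_{i'+j}$ for at least $n/4$ indices $0\le j<n$.*

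*Proof.* Choose the signs independently and uniformly. For $i<i'$, the products $\xi_{i+j}\xi_{i'+j}$ are independent uniform signs, because each contains a factor $\xi_{i'+j}$ absent from the earlier ones. By Hoeffding's inequality, the pair $(i,i')$ violates the conclusion with probability at most $\exp(-n/8)$. There are fewer than $\exp(n/8)$ pairs. ∎

The last lemma spreads a Cantor set over the line by a flow with a prescribed non-Osgood modulus. Colombo and Kumar [12] obtain a related spreading by divergence-free fields in dimension at least two. Here compression is allowed, and an explicit formula suffices.

**Lemma A.4** (Flattening the staircase). *Let $\Omega$ be finite, and let $c:\mathbb R\to\mathbb R$ be nondecreasing and satisfy (4.2). There are $t_0>0$, a bounded function $q$ of class $C^\omega$ on $\mathbb R^2$, and a function $G$ of class $C^\sigma$ on $\mathbb R^2$, such that:*

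1. *(i) $G(s,z)\le0$ if and only if $s\le c(z)$, and then $G=s-c(z)$ and $q=0$;*
2. *(ii) $G(s,z)\ge t_0$ if and only if $s-z-2\ge t_0$, and then $G=s-z-2$ and $q=0$;*
3. *(iii) every point lies on the graph of a global solution of $dz/ds=q(s,z)$ along which $G-s$ is constant, and $q$ is locally Lipschitz in $z$ on $\{0<G<t_0\}$.*

*Proof.* Put $\beta(\lambda):=\omega(\min\{\lambda,1-\lambda\})$ and $t_0:=2\Omega(1/2)$. Let $\lambda:\mathbb R\to[0,1]$ be the solution of $\lambda'=\beta(\lambda)$ that vanishes on $]-\infty,0]$, increases strictly on $[0,t_0]$, and equals $1$ afterwards. Define

$$L(\zeta):=\zeta-c(\zeta)+2\in[1,3],\qquad Z(s,\zeta):=\zeta-\lambda\big(s-c(\zeta)\big)L(\zeta).$$

For each $s$, the map $Z(s,\cdot)$ is continuous and onto $\mathbb R$. Take $\zeta_1<\zeta_2$ and use subscripts for the corresponding values. Then $\lambda_1\ge\lambda_2$, and

$$\rho:=Z_2-Z_1=(1-\lambda_2)(\zeta_2-\zeta_1)+\lambda_2(c_2-c_1)+(\lambda_1-\lambda_2)L_1$$

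is a sum of three nonnegative terms. With $\underline\lambda:=\min\{\lambda_2,1-\lambda_2\}$, this gives

$$\lambda_1-\lambda_2\le\rho,\qquad\underline\lambda\,|L_2-L_1|\le\rho,\qquad\min\{\zeta_2-\zeta_1,\ c_2-c_1\}\le\rho.\tag{A.1}$$

By the last inequality and (4.2), $c_2-c_1\le4\sigma(\rho)$ when $\rho\le1$. Since $\partial_sZ=-\beta(\lambda)L$ and $|L_2-L_1|\le2$, the first two inequalities and the concavity of $\omega$ give

$$|\partial_sZ_2-\partial_sZ_1|\le3|\beta(\lambda_1)-\beta(\lambda_2)|+\omega(\underline\lambda)|L_2-L_1|\le5\,\omega(\rho).\tag{A.2}$$

Taking $\rho=0$ in these bounds shows that the formulas
$$q\big(s,Z(s,\zeta)\big):=\partial_sZ(s,\zeta),\qquad G\big(s,Z(s,\zeta)\big):=s-c(\zeta)$$
define functions on $\mathbb R^2$. The same bounds give the required moduli in $z$. The graphs of $Z(\cdot,\zeta)$ are $3$-Lipschitz, and along them $G$ and $q$ change by at most $|s-s'|$ and $3\omega(|s-s'|)$. So the moduli also hold jointly in $(s,z)$.

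If $G\le0$, then $\lambda=0$ and $z=\zeta$. Conversely, $s\le c(z)$ implies $Z(s,z)=z$. This proves (i).

We always have $Z\ge c(\zeta)-2$, that is, $G\ge s-z-2$. Equality holds when $G\ge t_0$, because then $\lambda=1$. This proves (ii).

The graphs required in (iii) are those of $Z(\cdot,\zeta)$. Locally in $\{0<G<t_0\}$, the values $\lambda_1,\lambda_2$ stay in a compact subset of $]0,1[$, where $\beta$ is Lipschitz. There (A.1) bounds the middle expression in (A.2) by a constant times $\rho$. ∎
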